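# Conditioning and Polynomial Distribution-Dependent Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when polynomial learnability with respect to a probability distribution can be gained, or lost, by conditioning the distribution. It can be gained from every distribution, by conditioning on an event, exactly when the hypothesis space has $X\sigma$-finite dimension. It survives conditioning on every random variable exactly when the sufficient condition of Anthony and Shawe-Taylor holds off a null set, and a moment condition decides which polynomial rates survive. We also determine when learnability without a rate survives.

## 1 Introduction

A hypothesis space of infinite VC dimension may become learnable once the distribution of the examples is fixed; see [3, 4, 5]. Building on the $X\sigma$-finite dimension of Ben-David, Benedek and Mansour [3], Anthony and Shawe-Taylor [2] showed that polynomially many examples suffice if discarding a set of probability $\epsilon$ brings the VC dimension down to a polynomial in $1/\epsilon$.

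This condition is not necessary. Convex subsets of a disc are polynomially learnable under the uniform distribution, although they have infinite VC dimension on every set of positive area. Their learnability is fragile, however: it disappears if we condition on the distance from the centre.

This suggests a question which appears not to have been considered. *When can polynomial learnability be gained, or lost, by conditioning?* We show that the sufficient conditions of [3] and [2] are the exact answers (Theorems 4.1 and 5.5). We also characterise the survival of each rate $m^{-\alpha}$ with $0<\alpha<1$ (Theorem 5.4), of some common rate (Theorem 5.6), and of learnability itself (Theorem 6.4). The upper bounds hold for every consistent learner. The lower bounds hold for every learner, even one that knows the distribution.

## 2 The learning framework

We use the model of solid learnability from [3], largely in the notation of [2]. The example space $X$ is a standard Borel space, such as a countable set or $\mathbf R^n$, and a *distribution* is a Borel probability measure on $X$. Hypotheses are Borel $\{0,1\}$-valued functions, which we identify with sets.

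As in [2], the hypothesis space $H\neq\emptyset$ is assumed to be *universally separable*. This means that it has a countable subset $H_0$ such that each member of $H$ is the pointwise limit of a sequence from $H_0$. In particular, $H$ and $H_0$ realise the same labellings of each finite set.

For a target $c\in H$ and a sample $\mathbf x\in X^m$, let $H[\mathbf x,c]$ be the set of hypotheses agreeing with $c$ on $\mathbf x$. Its *haziness* under a distribution $\nu$ is
$$\operatorname{haz}_\nu(H[\mathbf x,c])=\sup\{\nu(h\Delta c):h\in H[\mathbf x,c]\}.$$
The supremum may be taken over members of $H_0$, so it is measurable in $\mathbf x$.

**Definition 2.1** *$H$ is $\nu$-learnable if for all $\epsilon,\delta\in(0,1)$ there is $m_0(\epsilon,\delta)$ such that, for every $c\in H$, a $\nu$-random sample of length at least $m_0$ leaves haziness less than $\epsilon$ with probability greater than $1-\delta$. It is polynomially $\nu$-learnable if $m_0$ can be taken polynomial in $1/\epsilon$ and $\ln(1/\delta)$. It is dd-learnable if it is $\nu$-learnable for every $\nu$.*

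It is convenient to work with the non-increasing function
$$L_\nu(m)=\sup_{c\in H}\int \operatorname{haz}_\nu(H[\mathbf x,c])\,d\nu^m(\mathbf x).$$
If $L_\nu(m)\le\epsilon/2$ then, by Markov's inequality and independence, $rm$ examples leave haziness at least $\epsilon$ with probability at most $2^{-r}$. Conversely, $L_\nu(m_0(\epsilon,\epsilon))\le2\epsilon$. So $H$ is $\nu$-learnable if and only if $L_\nu(m)\to0$, and polynomially $\nu$-learnable if and only if $L_\nu(m)=O(m^{-\alpha})$ for some $\alpha>0$.

For lower bounds we allow any measurable rule taking labelled samples to classifiers. The rule may depend on $\nu$, and its output need not lie in $H$. Let $L^*_\nu(m)$ be the infimum, over such rules, of the supremum over $c\in H$ of the expected error from $m$ examples. Returning the first consistent member of $H_0$ shows that $L_\nu^*\le L_\nu$.

Finally, we fix a topology. By [11, Section 13.A], $X$ has a zero-dimensional Polish topology, with the given Borel sets, in which every member of $H_0$ is clopen. We fix a complete metric for it, and a countable algebra $\mathcal A$ of clopen sets which contains $H_0$ and is a base.

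## 3 Sample sizes for a fixed distribution

Let $\Pi_H(\mathbf x)$ be the number of labellings of $\mathbf x$ realised by $H$, and let $\operatorname{VCdim}(H|S)$ be the supremum of the sizes of the shattered finite subsets of $S$. The latter is subadditive in $S$.

We call disjoint non-empty Borel sets $A_1,\dots,A_k$ a *shattered family* if, for every $J\subseteq\{1,\dots,k\}$, some $h_J\in H$ equals $1$ on $A_i$ for $i\in J$ and $0$ on $A_i$ for $i\notin J$. A finite shattered set is shattered by finitely many members of $H_0$. Hence *its points have neighbourhoods in $\mathcal A$ forming a shattered family*. In particular, replacing $S$ by its closure does not change $\operatorname{VCdim}(H|S)$.

**Definition 3.1** *A level function is a Borel map $\kappa:X\to\{1,2,\dots\}\cup\{\infty\}$ such that $\operatorname{VCdim}(H|\{\kappa\le k\})\le k$ for all $k$.*

In [3], $H$ is said to have *$X\sigma$-finite dimension* if $X$ is a countable union of sets on which $H$ has finite VC dimension, and such spaces are shown to be dd-learnable. The sets may be taken closed. By subadditivity, the property is therefore equivalent to the existence of an everywhere finite level function (compare [2, Proposition 5.4]).

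In [2], $H$ is said to have *polynomial $X\sigma$-finite dimension with respect to $\mu$* if it has such a level function with $\mu(\kappa>k)=O(k^{-p})$ for some $p>0$. Equivalently, $\kappa$ has a finite moment of some positive order. Theorem 5.6 of [2] states that $H$ is then polynomially $\mu$-learnable.

The obstruction to dd-learnability is known from work of van Handel.

**Theorem 3.2 ([16, Theorems 1.3 and A.1])** *Either $H$ is covered by finitely many $\epsilon$-brackets in $L^1(\nu)$ for every distribution $\nu$ and every $\epsilon>0$, or there is a distribution under which some sequence of hypotheses is independent, each having probability $1/2$.*

An $\epsilon$-bracket is a family $\{h:A\subseteq h\subseteq B\}$ with $\nu(B\setminus A)\le\epsilon$. In the first case $H$ is dd-learnable, because every $h\Delta c$ of measure greater than $3\epsilon$ contains one of finitely many sets of measure greater than $\epsilon$. In the second case $H$ is not totally bounded in $L^1$ of the distribution concerned.

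Write $\mathbf E_n$ for expectation under $\nu^n$, and $\log$ for the binary logarithm. It is noted in [2, Section 4] that the argument of Blumer *et al.* [7] gives
$$\nu^m\{\mathbf x:\operatorname{haz}_\nu(H[\mathbf x,c])>\epsilon\}\le 2\,\mathbf E_{2m}(\Pi_H)\,2^{-\epsilon m/2}\qquad(m\ge8/\epsilon).\tag{1}$$
Integrating over $\epsilon\ge(8+2\log \mathbf E_{2m}(\Pi_H))/m$, we obtain
$$L_\nu(m)\le\frac{9+2\log\mathbf E_{2m}(\Pi_H)}{m}.\tag{2}$$

The sample size obtained in [2, Theorem 5.6] has leading term $\epsilon^{-1-1/p}\ln(1/\epsilon)$. For an exact converse we must remove the logarithm. We do so by treating the levels separately, a device familiar from empirical process theory [15].

**Theorem 3.3** *If $\kappa$ is a level function and $\nu(\kappa>k)=O(k^{-p})$, where $p>0$, then $L_\nu(m)=O(m^{-p/(p+1)})$. A sufficient sample size is $O(\epsilon^{-1-1/p}+\epsilon^{-1}\ln(1/\delta))$.*

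**Proof:** Fix $J$. Put $D_j=\{2^{j-1}<\kappa\le2^j\}$ for $0\le j\le J$, and $D=\{\kappa>2^J\}$. There is a constant $C$, independent of $J$, with $\nu(D_j)\le C2^{-jp}$ and $\nu(D)\le C2^{-Jp}$.

Let $\lambda_j=2^{-(p+1)(J-j)}\le1$. By Sauer's lemma [13], the number of labellings of $N$ points of $D_j$ is at most
$$\sum_{i\le2^j}\binom Ni\le\lambda_j^{-2^j}(1+\lambda_j)^N.$$
On $D$ we use the bound $2^N$. Multiplying these bounds and taking expectations gives
$$\mathbf E_n(\Pi_H)\le\Big(\prod_j\lambda_j^{-2^j}\Big)\Big(1+\nu(D)+\sum_j\lambda_j\nu(D_j)\Big)^n.$$
Now $\sum_j2^j(J-j)\le2^{J+1}$ and $\lambda_j\nu(D_j)\le C2^{-Jp}2^{j-J}$. Therefore
$$\ln\mathbf E_n(\Pi_H)\le(p+1)2^{J+1}+3Cn2^{-Jp}.$$
With $2^J$ of order $n^{1/(p+1)}$, this is $O(n^{1/(p+1)})$. The claims follow from (2) and (1). $\square$

For lower bounds we use a form of the counting argument of Benedek and Itai [4].

**Lemma 3.4** *Let $A_1,\dots,A_k$ be a shattered family with $\nu(A_i)\ge a/k>0$ for each $i$. If the expected number of distinct entries in a $\nu$-random sample of length $m\ge1$ is at most $k/24$, then $L^*_\nu(m)\ge a/16$.*

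**Proof:** Note that $k\ge24$. Take the target to be $h_J$, with $J$ uniformly random. With probability at least $1/2$, the sample has at most $k/12$ distinct entries. Fix such a sample. As $J$ varies, a given rule produces at most $2^{k/12}$ classifiers.

For each of these classifiers $g$, the variables $Y_i=\nu(g\Delta h_J\mid A_i)$ are independent, lie in $[0,1]$ and have mean $1/2$. The error of $g$ is at least $(a/k)\sum_iY_i$. By Hoeffding's inequality, it is less than $a/4$ with probability at most $e^{-k/8}$. Since $2^{k/12}e^{-k/8}<1/2$, the rule has error at least $a/4$ for at least half of the targets. Its average error is thus at least $a/16$. $\square$

## 4 Conditioning on an event

Hanneke and Xu [9] showed that consistent learners can be arbitrarily slow whenever the VC dimension is infinite. Hanneke, Moran and Thiessen [8] classified the optimal rates that are uniform in the target but may depend on the distribution, and found them to be exponential, linear or arbitrarily slow.

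In both results the slow case includes spaces on a countable $X$. There the slowness is due entirely to the tail of the distribution, and it vanishes on conditioning on a finite set. The next theorem determines when slowness is always of this kind. We write $\mu_S$ for $\mu(\,\cdot\mid S)$.

**Theorem 4.1** *The following are equivalent.*

1. *$H$ has $X\sigma$-finite dimension.*
2. *For every $\mu$ and $\eta\in(0,1)$ there is $S$ with $\mu(S)\ge1-\eta$ and $L_{\mu_S}(m)=O(\log m/m)$.*
3. *For every $\mu$ there is $S$ with $\mu(S)>0$ such that $H$ is polynomially $\mu_S$-learnable.*
4. *For every $\mu$ there is a distribution $\nu$, with the same null sets, such that $H$ is polynomially $\nu$-learnable.*

*If they fail then, for every positive sequence $R(m)\to0$, there is a distribution $\mu$ such that each distribution $\nu$ not singular to $\mu$ satisfies $L^*_\nu(m)\ge R(m)$ for all sufficiently large $m$.*

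**Proof:** Let $\kappa$ be an everywhere finite level function. Taking $S=\{\kappa\le k\}$ with $k$ large gives statements 2 and 3, by (2) and Sauer's lemma. Taking $d\nu$ proportional to $2^{-\kappa}d\mu$ gives statement 4, by Theorem 3.3. It remains to prove the last assertion when statement 1 fails, since the case $R(m)=1/\log(m+1)$ then refutes the other three statements.

Let $U$ be the union of those members of $\mathcal A$ on which $H$ has $X\sigma$-finite dimension. This is a countable union, so the closed set $G=X\setminus U$ is non-empty. If $A\in\mathcal A$ and $\operatorname{VCdim}(H|A\cap G)$ is finite, then $A\subseteq U$. Hence $H$ has infinite VC dimension on every non-empty relatively open subset of $G$. (This is a standard way of treating countable covers by closed sets; compare [14], and the construction of measures in [10].)

We build a list $V_1,V_2,\dots$ of non-empty relatively clopen subsets of $G$, with weights $w_1,w_2,\dots$, starting from $V_1=G$ and $w_1=1$. Just before step $j$, let $\mathcal Q_j$ consist of the sets $V_i$ with $i\ge j$ listed so far, and let $u_j$ be their least weight. At step $j$, choose an integer $k_j>k_{j-1}$, where $k_0=1$, so large that
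$$R(m)\le u_j/j\quad\text{whenever }48m>k_j.$$
Inside $V_j$, choose a shattered family of $k_j$ relatively clopen sets of diameter at most $1/j$. Append these *children* of $V_j$ to the list, each with weight $w_j/k_j$.

Each infinite branch of the resulting tree determines a point of $G$. Let $\mu$ be the distribution of this point when successive children are chosen uniformly at random. Then $\mu(V_j)=w_j\to0$. The families $\mathcal Q_j$ give increasingly fine partitions of the space of branches, and they generate its Borel sets.

Suppose that $\nu$ is not singular to $\mu$. There are $\eta>0$ and a Borel set $S$ with $\mu(S)>0$ such that $\nu(B)\ge\eta\mu(B\cap S)$ for all Borel $B$. Call $V_i$ *good* if $\mu(S\mid V_i)\ge3/4$. By martingale convergence, the total weight of the good members of $\mathcal Q_j$ tends to $\mu(S)$. So, for all large $j$, $\mathcal Q_j$ has a good member $V_i$ with $i>j$.

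Given a large $m$, choose $j$ with $k_j<48m\le k_{j+1}$, and take such a $V_i$. The set $S$ has conditional probability at least $1/2$ in at least half of the children of $V_i$. These children form a shattered family of size at least $k_i/2\ge24m$, and each has $\nu$-measure at least $\eta w_i/(2k_i)$. Lemma 3.4, with $a=\eta w_i/4$, gives
$$L^*_\nu(m)\ge\eta w_i/64\ge\eta u_j/64.$$
This is at least $R(m)$ once $j\ge64/\eta$. $\square$

Thus the distributions under which $H$ is polynomially learnable are either dense in total variation or all singular to one distribution. Separability cannot be dropped: the finite subsets of $[0,1]$ satisfy statement 3 but not statement 1.

The next example shows that the second alternative can occur for a dd-learnable space.

**Example 1:** Let $X=[0,1]$. Let $H$ consist of the sets which, for some $k$, have diameter at most $1/k$ and are unions of at most $k$ closed intervals with rational endpoints. Every infinite subset of $X$ has an accumulation point, and so contains arbitrarily large shattered sets. Hence $H$ does not have $X\sigma$-finite dimension on any uncountable set.

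Given $\nu$ and $\epsilon$, there are a finite set $F$ and an integer $K$ such that every interval of length $1/K$ has measure at most $\epsilon$ outside $F$. The hypotheses with $k\le K$ form a space of finite VC dimension, and each of the others is within $\epsilon$ of a subset of $F$. So $H$ is totally bounded in every $L^1(\nu)$, and is dd-learnable by Theorem 3.2.

For the uniform distribution, the same division with $K=\lceil\sqrt n\,\rceil$ gives
$$\mathbf E_n(\Pi_H)\le(n+1)^{2K}+K(1+2/K)^n.$$
By (2), $H$ is polynomially learnable under that distribution.

## 5 Conditioning on a random variable

We now fix $\mu$ and ask whether learnability can be lost.

**Definition 5.1** *Side information for $\mu$ is a random variable $Z\in[0,1]$, defined jointly with an example $x$ of distribution $\mu$. We write $\mu_z$ for the conditional distribution of $x$ given $Z=z$. The phrase 'almost every $z$' refers to the law of $Z$.*

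Learning under $\mu_z$ is the problem faced when the training and test examples all come from one subpopulation. The families $(\mu_z)$ are precisely the ways of writing $\mu$ as a mixture. Blanc *et al.* [6] study how learnability passes from components to a mixture, whereas our concern is the opposite direction. Implied constants below may depend on $z$.

A $\mu$-null set is null for almost every $\mu_z$. Accordingly, we say that $H$ has a property *$\mu$-almost everywhere* if $H|S$ has it for some Borel $S$ with $\mu(S)=1$.

**For non-atomic $\mu$, the side information in all our lower bounds will be a Borel function $Z=f(x)$.** It is enough to treat this case. For general $\mu$, pass to $X\times[0,1]$ with the product of $\mu$ and Lebesgue measure, and let the hypotheses ignore the second coordinate. Sections of a level function are level functions, and dd-learnability on a set passes to its sections. So, by Fubini's theorem, each condition on $H$ and $\mu$ considered below fails on the product if it fails on $X$. A function on the product is side information for $\mu$. The lower bounds transfer because a learning rule on $X$ is also a rule on the product.

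We shall identify conditional distributions as follows. Suppose that
$$\mu=\int_0^1\sigma_z\,dz,\quad\text{where $\sigma_z$ is a non-zero finite measure carried by $f^{-1}(z)$.}\tag{3}$$
Then the law of $f$ is equivalent to Lebesgue measure, and $\mu_z=\sigma_z/\sigma_z(X)$.

In the next two lemmas $\mu$ is non-atomic. A *block* $b$ is a shattered family of sets of equal positive measure, called its *sides*. We write $k(b)$ for the number of sides and $\mu(b)$ for their total measure. A *packing* is a family of blocks whose unions are disjoint. A block can be shrunk to any smaller positive measure without changing $k(b)$.

The first lemma is a measure-theoretic form of the fact that a maximal matching in a hypergraph yields a vertex cover.

**Lemma 5.2** *(a) Let $p>0$. If no level function has finite $p$th moment, then $\sum_b\mu(b)k(b)^p$ is unbounded over finite packings.*

*(b) If no level function is finite almost everywhere, then there is $t>0$ such that, for every $k$, some finite packing by blocks with $k$ sides has total measure greater than $t$.*

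**Proof:** Given a Borel set $Y$, take a maximal packing of $Y$ by blocks with $k$ sides. It is countable. Let $Y'$ be the uncovered part of $Y$, and delete from $Y'$ the countably many null sets of the form $A\cap Y'$ with $A\in\mathcal A$. What remains has no shattered set of size $k$. For otherwise the points of such a set would have neighbourhoods forming a shattered family, each meeting $Y'$ in positive measure, and these would supply another block.

Let $\tau(k)$ be the infimum of $\mu(X\setminus S)$ over Borel $S$ with $\operatorname{VCdim}(H|S)\le k$. We have shown that a maximal packing of $X$ by blocks with $k$ sides has measure at least $\tau(k)$. If $\tau(k)\to0$, then countably many sets of finite VC dimension cover almost all of $X$, and some level function is finite almost everywhere. This proves (b).

For (a), suppose that the sums are bounded by $W$. Fix $J$. Pack $X$ maximally by blocks with $2^J$ sides, then the remainder by blocks with $2^{J-1}$ sides, and so on. Let $t_j$ be the measure covered by the blocks with $2^j$ sides. Then $\tau(2^j)\le t_j+\dots+t_J$, and hence
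$$\sum_{j=0}^J2^{jp}\tau(2^j)\le\frac1{1-2^{-p}}\sum_{j=0}^J2^{jp}t_j\le\frac W{1-2^{-p}}.$$
Since $J$ is arbitrary, there are Borel sets $S_j$ with $\operatorname{VCdim}(H|S_j)\le2^j$ and $\sum_j2^{jp}\mu(X\setminus S_j)<\infty$.

Put $\kappa(x)=2^{j+1}$ for the least $j\ge0$ with $x\in S_j$, and $\kappa(x)=\infty$ if there is none. By subadditivity, $\kappa$ is a level function. Its $p$th moment is finite, since $\mu(\kappa>2^{j+1})\le\mu(X\setminus S_j)$. $\square$

Next we arrange for almost every fibre of a function to pass through a sequence of ever larger blocks. A *layer* is a finite packing together with numbers $a(b)>0$ such that $\sum_b\mu(b)/a(b)=1$. We call a sequence of layers $\mathcal L_1,\mathcal L_2,\dots$ *lacunary* if $a(b)\le1/4$ on $\mathcal L_1$ and
$$a(b')\le2^{-n}a(b),\qquad k(b')\ge2^nk(b)\qquad(b\in\mathcal L_n,\ b'\in\mathcal L_{n+1}).$$
Different layers may overlap.

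**Lemma 5.3** *For any lacunary sequence of layers there is a Borel function $f:X\to[0,1]$ with the following property. For almost every $z$ and all sufficiently large $n$, some $b\in\mathcal L_n$ satisfies*
$$L^*_{\mu_z}(m(b))\ge\frac{a(b)}{48},\qquad\text{where }m(b)=\left\lfloor\frac{k(b)}{200\,a(b)}\right\rfloor.$$

**Proof:** Let $E_n$ be the union of the blocks of $\mathcal L_n$. Then $\mu(E_n)\le\max_{b\in\mathcal L_n}a(b)$, and these maxima sum to at most $1/2$. Put
$$E_0=X\setminus\bigcup_{n\ge1}E_n,\qquad E_n'=E_n\setminus\bigcup_{l>n}E_l.$$
Thus $\mu(E_0)\ge1/2$. By the Borel–Cantelli lemma, $E_0,E_1',E_2',\dots$ partition $X$ up to a null set.

For each $n$, divide $[0,1]$ into intervals $I_b$ of lengths $\mu(b)/a(b)$, for $b\in\mathcal L_n$. For each side $A$ of $b$, the isomorphism theorem [11, Theorem 17.41] gives a Borel isomorphism $\phi_A:I_b\to A$ carrying $a(b)/k(b)$ times Lebesgue measure to $\mu|A$. Likewise, take $\phi_0:[0,1]\to E_0$ carrying $\mu(E_0)$ times Lebesgue measure to $\mu|E_0$. Define $f=\phi_0^{-1}$ on $E_0$, and $f=\phi_A^{-1}$ on $A\cap E_n'$ for each side $A$ in layer $n$. On the remaining null set put $f=0$.

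Given $z$, let $b_n$ be the block of $\mathcal L_n$ whose interval contains $z$. Write $a_n=a(b_n)$ and $k_n=k(b_n)$. Let $T_n$ consist of those points $\phi_A(z)$, for $A$ a side of $b_n$, which lie in $E_n'$. Each $T_n$ is shattered, and (3) holds with
$$\sigma_z=\mu(E_0)\,\delta_{\phi_0(z)}+\sum_{n\ge1}\frac{a_n}{k_n}\sum_{x\in T_n}\delta_x,\qquad \frac12\le\sigma_z(X)\le\frac32.$$

Few points are lost to later layers. Indeed, if $\theta_n(z)=1-|T_n|/k_n$, then
$$\int_0^1a_n\theta_n\,dz=\mu(E_n\setminus E_n')\le2^{1-n}\min_{b\in\mathcal L_n}a(b).$$
So $\sum_n\int\theta_n\,dz<\infty$. For almost every $z$ it follows that $|T_n|\ge k_n/2$ for all large $n$.

Fix such a $z$, and let $n$ be large. Each point of $T_n$ has $\mu_z$-measure at least $2a_n/(3k_n)\ge a_n/(3|T_n|)$. The sets $T_l$ with $l\ge n$ have total $\mu_z$-measure at most $4a_n$. The expected number of distinct entries in a sample of length $m(b_n)$ is therefore at most
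$$1+\sum_{l<n}k_l+4a_n\,m(b_n)\le\frac{k_n}{50}+o(k_n).$$
For large $n$ this is at most $|T_n|/24$, and Lemma 3.4 applies with $a=a_n/3$. $\square$

We can now say exactly when a given polynomial rate survives conditioning.

**Theorem 5.4** *Let $p>0$. The following are equivalent.*

1. *Some level function satisfies $\int\kappa^p\,d\mu<\infty$.*
2. *For all side information, $L_{\mu_z}(m)=O(m^{-p/(p+1)})$ for almost every $z$.*

*If they fail, there is side information such that $\limsup_m m^{p/(p+1)}L^*_{\mu_z}(m)=\infty$ for almost every $z$.*

**Proof:** If statement 1 holds, then $\int\kappa^p\,d\mu_z<\infty$ for almost every $z$. Markov's inequality and Theorem 3.3 give statement 2.

Suppose that statement 1 fails, and let $n$ and $K$ be positive integers. By Lemma 5.2(a), some finite packing has $\sum_b\mu(b)k(b)^p>n+K^p$. The blocks with fewer than $K$ sides contribute at most $K^p$. Discard them, and shrink the rest until the sum is exactly $n$. Putting $a(b)=n\,k(b)^{-p}$ makes this packing a layer $\mathcal L_n$. By taking $K$ large enough at each stage, we obtain a lacunary sequence.

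For large $n$ and $b\in\mathcal L_n$,
$$400\,m(b)\ge\frac{k(b)}{a(b)}=n^{1/p}a(b)^{-(p+1)/p}.$$
So Lemma 5.3 provides, for almost every $z$, integers $m_n\to\infty$ such that
$$L^*_{\mu_z}(m_n)\ge\frac{n^{1/(p+1)}}{19200}\;m_n^{-p/(p+1)}\tag{4}$$
for all large $n$. This proves the last assertion, and so statement 2 fails. $\square$

The same construction gives a converse to the theorem of Anthony and Shawe-Taylor.

**Theorem 5.5** *The following are equivalent.*

1. *$H$ has polynomial $X\sigma$-finite dimension with respect to $\mu$, $\mu$-almost everywhere.*
2. *For all side information, $H$ is polynomially $\mu_z$-learnable for almost every $z$.*

*If they fail, there is side information such that, for almost every $z$, no learning rule achieves a polynomial rate under $\mu_z$.*

**Proof:** Statement 1 says that some level function has a finite moment of some positive order. It implies statement 2 by Theorem 5.4. If it fails, repeat the preceding construction, using $p=1/n$ to build layer $n$. Inequality (4) then gives
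$$L^*_{\mu_z}(m_n)\ge m_n^{-1/(n+1)}/19200$$
with $m_n\to\infty$. Hence $L^*_{\mu_z}(m)$ is not $O(m^{-\alpha})$ for any $\alpha>0$. $\square$

The condition of Ben-David *et al.* has a corresponding meaning for a single distribution.

**Theorem 5.6** *If $H$ has $X\sigma$-finite dimension $\mu$-almost everywhere, there is one sequence $R(m)\to0$ such that, for all side information, $L_{\mu_z}(m)=O(R(m))$ for almost every $z$. Otherwise, for every positive sequence $R(m)\to0$, there is side information such that $\limsup_mL^*_{\mu_z}(m)/R(m)=\infty$ for almost every $z$.*

**Proof:** Let $\kappa$ be a level function which is finite almost everywhere, and choose integers $k_j\ge1$ with $\mu(\kappa>k_j)\le4^{-j}$. Then $\sum_j2^j\mu_z(\kappa>k_j)<\infty$ for almost every $z$. Under $\mu_z$, Sauer's lemma gives
$$\mathbf E_n(\Pi_H)\le(n+1)^{k_j}\big(1+\mu_z(\kappa>k_j)\big)^n.$$
By (2), we may take $R(m)=\inf_j\big(k_j\log(2m+1)/m+2^{-j}\big)$.

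Otherwise, let $t$ be as in Lemma 5.2(b). Put $a_1=\min(t,1/4)$ and $a_{n+1}=2^{-n}a_n$. For any $k_n$ there is a finite packing of total measure $a_n$ by blocks with $k_n$ sides. It becomes a layer on putting $a(b)=a_n$. Choose $k_n$ so large that the layers are lacunary and $R(m(b))\le a_n/n$, and apply Lemma 5.3. $\square$

**Example 2:** Take the space from the first example of [2]. Here $X$ is a disjoint union of sets $B_i$ with $|B_i|=i$, and a hypothesis is a subset of a single $B_i$. Let $\mu$ spread mass $q_i$ uniformly over $B_i$.

The function equal to $i$ on $B_i$ is a level function, and every level function exceeds $i/2$ on at least half of $B_i$. So the rate $m^{-p/(p+1)}$ survives all conditioning if and only if $\sum_ii^pq_i<\infty$. The choice $q_i\propto i^{-1-p}$ shows that the moment in Theorem 5.4 cannot be replaced by the tail bound $\mu(\kappa>k)=O(k^{-p})$.

Now take $q_i\propto1/(i\log^2(i+1))$. Then
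$$\mathbf E_n(\Pi_H)\le1+\sum_{i\le\sqrt n}2^i+\sum_{i>\sqrt n}nq_ie^{nq_i}=e^{O(\sqrt n)},$$
so $L_\mu(m)=O(m^{-1/2})$. But no level function has a finite moment of positive order. Thus $\mu$ is a mixture of distributions under none of which $H$ is polynomially learnable.

## 6 Learnability without a rate

If $H$ is not dd-learnable on any set of full measure, Theorem 3.2 puts a bad distribution on each such set. To destroy learnability by conditioning we need more: bad distributions whose average is absolutely continuous with respect to $\mu$, and which lie on disjoint fibres.

For the first requirement we use the duality theorem of Ambrosio, Di Marino and Savaré for Fuglede's modulus. The finite Borel measures on $X$ form a Polish space under weak convergence. In our topology, this is convergence on each member of $\mathcal A$.

**Theorem 6.1 ([1, Theorem 5.1 and Proposition 3.2(ii)])** *Let $\Gamma$ be a Borel set of finite measures on $X$. Either there is a Borel function $g:X\to[0,\infty]$ with $\int g^2d\mu<\infty$ and $\int g\,d\nu=\infty$ for every $\nu\in\Gamma$, or there is a probability measure $P$ on $\Gamma$ such that $\int\nu\,dP(\nu)$ has a density in $L^2(\mu)$.*

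From now on, $\Gamma$ is the set of non-zero finite measures $\nu$ for which some sequence $h_j\in H$ satisfies
$$\nu(B\cap h_j)\to\nu(B)/2\quad\text{for every Borel set }B.$$
By Bessel's inequality, the distribution in the second case of Theorem 3.2 belongs to $\Gamma$.

**Lemma 6.2** *$\Gamma$ is a $G_\delta$ set of non-atomic measures. If $\nu\in\Gamma$, then every non-zero finite measure $\nu'\ll\nu$ belongs to $\Gamma$, and every distribution $\lambda$ with $\nu\ll\lambda$ satisfies $\inf_mL^*_\lambda(m)>0$.*

**Proof:** Enumerate $\mathcal A$ as $A_1,A_2,\dots$. By approximation in $L^1(\nu)$, a non-zero $\nu$ belongs to $\Gamma$ if and only if, for each $n$, some $h\in H_0$ satisfies
$$|\nu(A_i\cap h)-\nu(A_i)/2|<1/n\qquad(i\le n).$$
For each $n$ this is an open condition. Taking $B$ to be a singleton shows that $\nu$ has no atoms. The assertion about $\nu'$ follows by approximating its density by simple functions.

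For the last assertion, truncating $d\nu/d\lambda$ allows us to assume that $\nu\le\lambda$. Every fixed classifier $g$ satisfies $\nu(g\Delta h_j)\to\nu(X)/2$. On a fixed sample, a rule has only finitely many possible outputs. Its error against the target $h_j$ therefore has lower limit at least $\nu(X)/2$. Fatou's lemma gives $L^*_\lambda(m)\ge\nu(X)/2$ for every $m$. $\square$

The second requirement is met by a category argument. It is related to the approximation of transport plans by maps [12], but here the conditional measures must be kept inside $\Gamma$.

**Lemma 6.3** *Suppose that $Y$ is Borel and $\mu|Y=\int_0^1\nu_z\,dz$ for a measurable family $\nu_z\in\Gamma$. Then there are another such family and a Borel function $f:X\to[0,1]$ such that almost every $\nu_z$ is carried by $f^{-1}(z)$.*

**Proof:** Let $\mathcal M$ be the set of all such families, identified when they agree almost everywhere. Choose a complete compatible metric $d\le1$ on $\Gamma$, and give $\mathcal M$ the metric
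$$D\big((\nu_z),(\nu_z')\big)=\int_0^1\Big(d(\nu_z,\nu_z')+|\nu_z(X)-\nu_z'(X)|\Big)\,dz.$$
A Cauchy sequence has a limit among the measurable $\Gamma$-valued families, by the usual argument with an almost everywhere convergent subsequence. Convergence in $D$ makes $z\mapsto\nu_z(A)$ converge in $L^1$ for each $A\in\mathcal A$, since these functions converge in measure and are dominated by the total masses. So the limit also has average $\mu|Y$, and $\mathcal M$ is complete.

For a dyadic interval $I$ and a rational $\delta\in(0,1)$, let $\mathcal O(I,\delta)$ be the set of families such that, for some $A\in\mathcal A$,
$$\int_I\nu_z(X\setminus A)\,dz+\int_{[0,1]\setminus I}\nu_z(A)\,dz<\delta.\tag{5}$$
This set is open. We show that it is dense.

Fix $(\nu_z)\in\mathcal M$. Let $\rho:X\to[0,1]$ be a density of $\int_I\nu_z\,dz$ with respect to $\mu|Y$. Put $\rho_z=\rho$ for $z\in I$, and $\rho_z=1-\rho$ otherwise. For almost every $z$, $\rho_z$ is positive $\nu_z$-almost everywhere, and we may define $d\xi_z=d\nu_z/\rho_z$. The integrals of $\xi_z$ over $I$ and over its complement are the restrictions of $\mu|Y$ to $\{\rho>0\}$ and to $\{\rho<1\}$ respectively. In particular, almost every $\xi_z$ is finite and non-atomic.

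Let $\mathcal P_n$ be the partition generated by the first $n$ members of $\mathcal A$. Give its cells $Q$ independent variables $U_Q$, uniform on $(0,1)$, and let
$$C=\bigcup_{Q\in\mathcal P_n}\{x\in Q:U_Q<\rho(x)\}.$$
Put $C_z=C$ for $z\in I$, and $C_z=X\setminus C$ otherwise. Define
$$\nu_z'=\frac\delta2\,\nu_z+\Big(1-\frac\delta2\Big)\,\xi_z|C_z.$$

Since $C\subseteq\{\rho>0\}$ and $X\setminus C\subseteq\{\rho<1\}$, this family has average $\mu|Y$. It belongs to $\mathcal M$ by Lemma 6.2. For this family, the left side of (5) with $C$ in place of $A$ is at most $\delta/2$. Approximating $C$ in $\mu$-measure by a member of $\mathcal A$ shows that $(\nu_z')\in\mathcal O(I,\delta)$.

Each point $x$ lies in $C_z$ with probability $\rho_z(x)$. So, for almost every $z$ and every $A\in\mathcal A$, the random variable $\nu_z'(A)$ has mean $\nu_z(A)$ and variance at most
$$\sum_{Q\in\mathcal P_n}\xi_z(Q)^2.$$
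This tends to zero as $n\to\infty$, because $\xi_z$ is non-atomic and the partitions separate points. Hence $\nu_z'\to\nu_z$ in probability, and $\mathbf E|\nu_z'(X)-\nu_z(X)|\to0$. The last expectation is at most $2\nu_z(X)$, so dominated convergence gives $\mathbf E\,D((\nu_z),(\nu_z'))\to0$. This proves density.

By Baire's theorem, some family lies in every $\mathcal O(I,\delta)$. Consider the measure $\nu_z(dx)\,dz$ on $X\times[0,1]$ for this family. By (5), the indicator of each event $\{z\in I\}$ is an $L^1$ limit of functions of $x$, and so agrees almost everywhere with a Borel function of $x$. The same is then true of each binary digit of $z$, and hence of $z$ itself. This gives $f$. $\square$

**Theorem 6.4** *The following are equivalent.*

1. *$H$ is dd-learnable $\mu$-almost everywhere.*
2. *For all side information, $H$ is $\mu_z$-learnable for almost every $z$.*

*If they fail, there is side information such that $\inf_mL^*_{\mu_z}(m)>0$ for almost every $z$.*

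**Proof:** Statement 1 implies statement 2, because a set of full $\mu$-measure carries almost every $\mu_z$. Suppose that statement 1 fails. As explained in Section 5, we may assume that $\mu$ is non-atomic. We apply Theorem 6.1 to $\Gamma$.

If there were a function $g$ as in the first alternative, then $S=\{g<\infty\}$ would have full measure, and so $H|S$ would not be dd-learnable. Theorem 3.2, applied on $S$, would give $\nu\in\Gamma$ carried by $S$. For large $t$, its restriction to $\{g\le t\}$ would be a member of $\Gamma$ against which $g$ has finite integral. This is a contradiction.

So the second alternative holds. Parametrising $P$ by $[0,1]$, we have $\nu_z\in\Gamma$ such that $\int\nu_z\,dz$ has a finite density $u$ with respect to $\mu$. Dividing each $\nu_z$ by $u$ gives, for almost every $z$, a member of $\Gamma$. The new family has average $\mu|Y$, where $Y=\{u>0\}$. By Lemma 6.3, we may assume that $\nu_z$ is carried by $Y\cap f^{-1}(z)$.

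Redefine $f$ on $X\setminus Y$ so that it carries $\mu|(X\setminus Y)$ to a multiple of Lebesgue measure. Then (3) holds with $\sigma_z\ge\nu_z$. Thus $\nu_z\ll\mu_z$ for almost every $z$, and Lemma 6.2 completes the proof. $\square$

**Example 3:** Let $\mu$ be uniform on the unit disc, and let $H$ consist of the intersections of the disc with convex polygons having rational vertices. A grid of mesh $\epsilon$ gives $2^{O(\epsilon^{-2})}$ brackets of size $O(\epsilon)$. The argument following Theorem 3.2 therefore shows that $H$ is polynomially $\mu$-learnable.

Let $Z$ be the distance from the centre, so that $\mu_z$ is uniform on a circle. Divide this circle into $2j$ equal arcs. The convex hull of alternate arcs meets the circle in just those arcs, and can be approximated from outside by members of $H$. Letting $j\to\infty$ shows that $\mu_z\in\Gamma$. Hence $H$ is not dd-learnable on any set of full area.

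The theorems leave four possibilities for a polynomially $\mu$-learnable space, and all four occur. Conditioning may always preserve a polynomial rate, as in Example 2 with $q_i=2^{-i}$. It may preserve a common rate but no polynomial one, as at the end of Example 2. It may preserve learnability but no common rate, as in Example 1 with the uniform distribution. Finally, as in Example 3, it may destroy learnability.
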